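# The Limits of Diminishing Returns to Autonomous Vehicles in Ride-Hailing with Strategic Drivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ride-hailing platform that buys autonomous vehicles (AVs) needs to know how its optimal profit $V(M)$ depends on the AV fleet size $M$. In the fluid model of Gao, Wu, Dimakis and Courcoubetis (2024), where human drivers reposition and queue strategically, $V$ is non-decreasing but need not be concave. We determine how badly concavity can fail when travel times obey the triangle inequality. Let the fare rate be $1$, the driving cost rate $c$, and the commission rate $R$.

With symmetric travel times and abundant demand, each AV adds between $1/2-c$ and $1-c$ to profit. If $c<(1-R)/2$, every finite sequence strictly between these limits is exactly the sequence of marginal values on some single road, and the worst-case number of upward jumps in the marginal value is $2^{\Theta(L)}$ for $L$ regions. The profit itself stays close to concave. For $c=0$, it falls below its concave envelope by at most the fraction $\sqrt R/(2+3\sqrt R)$, and three regions attain this bound for every $R$. For any driving cost, the fraction is at most $20\%$. Finally, with a fixed number of drivers, buying AVs until their marginal value drops to their price earns at least half of the optimal net profit, and this is tight.

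## 1. Introduction

A platform that controls all of its vehicles faces diminishing returns. In a fluid model its profit is the value of a linear program, which is concave in the fleet size. It can therefore size its fleet by adding vehicles until the next one no longer pays for itself.

This reasoning fails when AVs share the market with conventional vehicles (CVs) whose drivers choose where to wait. Gao et al. (2024) model such a mixed fleet on a general network. The platform routes its AVs and chooses how much demand to reveal to CVs, and the CVs form a queueing equilibrium. Their Lemma 2 shows that optimal profit is non-decreasing in the number of AVs. Their Section 7.3 reports a two-region network in which the marginal value of an AV rises, and a four-region network in which heuristic solutions show several rises. They link each rise to the queue in a particular region and call for a closer analysis of AV procurement.

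We ask how far their monotonicity lemma can be strengthened. Which patterns of marginal values are possible? How often can the marginal value rise? How much profit is at stake?

**Results and Contributions.** Throughout, travel times satisfy the triangle inequality and the number of CVs is fixed.

- Under abundant demand, we bound the marginal value of an AV above and below. We show that these bounds are the only restrictions, apart from the lower endpoint, when driving costs are small enough (Theorem 1). This covers symmetric networks with $c\le(1-R)/2$ and every degree of asymmetry with $c=0$. In particular, for $c=0$, any $K$ numbers in $(0,1]$ are exactly the marginal values of the first $K$ AVs on some road with $O(K)$ regions.

- The profit curve of an $L$-region network has at most $2^{O(L)}$ linear pieces. For $c<(1-R)/2$, there is a symmetric road with $2n+2$ regions on which the marginal value jumps from $1/2-c$ to $1-c$ at $2^n-1$ fleet sizes (Theorem 2).

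- For $c=0$, the largest possible shortfall of profit from its concave envelope is exactly the fraction $\sqrt R/(2+3\sqrt R)$ (Theorem 3). For every $c$, the shortfall is at most $20\%$ (Proposition 2).

- Incremental procurement earns at least half of the optimal net profit. For every $R$, no larger constant holds, even with $c=0$ (Proposition 3).

**Related Literature.** The closest work is Gao et al. (2024), whose model we use. Its equilibrium rests on the convex program of Courcoubetis and Dimakis (2020), who also prove that the price of anarchy is $2$ for homogeneous players. Gao et al. prove a $20\%$ bound for their AV-first heuristic on two regions with $c=0$. Our $20\%$ bound concerns a different quantity, the shape of the optimal profit curve. Afèche et al. (2023) show that withholding demand can induce useful repositioning, and Benjaafar et al. (2025) study the effect of AVs on strategic drivers. Both consider two locations.

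Other models lead to convex problems, including the centrally routed fleet of Braverman et al. (2019) and the mixed fleet of Wei et al. (2019), where the platform also sets prices and driver pay. Battifarano and Qian (2023) find non-monotone effects of a controlled fleet in congested road traffic. Exponentially many breakpoints are familiar from parametric linear programming (Murty 1980), but there the value function is concave or convex, so its slope moves in only one direction. We know of no earlier characterization of the possible marginal values in the present model, and no earlier bound on its distance from concavity.

**Plan for the Paper.** Sections 2 and 3 set out the model and the equilibrium. Section 4 studies marginal values, and Section 5 the distance from concavity. Section 6 treats procurement, and Section 7 concludes. Proofs not given in the text are in the Appendices.

## 2. System Model

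There are $L$ regions. Customers arrive in region $i$ at rate $b_i$ and travel to region $j$ with probability $q_{ij}$. Unserved customers are lost. Travel times satisfy $t_{ii}=0$ and $t_{ij}>0$ for $i\ne j$. We add the triangle inequality to the assumptions of Gao et al. (2024); it holds whenever vehicles take shortest paths.

There is a mass $M\ge0$ of AVs and a mass $N>0$ of CVs. Customers pay $1$ per unit of travel time. Driving costs $c\in[0,1)$ per unit of time, and waiting is free. The platform receives the fares and pays the costs of AVs. It takes a fraction $R\in(0,1)$ of CV fares. Drivers keep the fraction $s=1-R$ and pay their own costs.

Let $x_{i\alpha}\ge0$ be the rate at which a fleet's vehicles finish a trip in $i$ and take their next customer in $\alpha$. The *service vector* of $x$ is $y_\alpha=\sum_i x_{i\alpha}$. The rates are *balanced* if $\sum_\alpha x_{i\alpha}=\sum_j y_jq_{ji}$ for all $i$. The fares collected and the mass of moving vehicles are
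$$F(y)=\sum_{i,j}y_iq_{ij}t_{ij},\qquad m(x)=F(y)+\sum_{i,\alpha}t_{i\alpha}x_{i\alpha}.$$

Let $C(y)$ be the minimum of $m(x)$ over balanced rates with service vector $y$. By the triangle inequality, $C(y)$ is also the least total travel time of a circulation carrying at least $y_iq_{ij}$ on each arc $(i,j)$. Hence $C$ is non-decreasing, convex and positively homogeneous, and $F\le C$. Inequalities between vectors, minima $\wedge$, and maxima $\vee$ are coordinatewise.

## 3. CV Equilibrium and the Mixed-fleet Problem

### 3.1 CV Equilibrium

The platform reveals demand $b^C\le b$ to CVs. Each driver maximizes long-run earnings given the waiting times, and queues form only where the revealed demand is exhausted. Write $P(y)=sF(y)-cC(y)$ for total driver earnings. By Propositions 1 and 2 and Appendix A of Gao et al. (2024), the equilibrium service vectors are the solutions of
$$\max_{0\le y\le b^C}\ N\log P(y)-C(y),$$
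and all solutions yield the same commission $RF(y)$. If positive earnings are impossible, we take $y=0$.

Call $y$ *implementable* if it is an equilibrium for some $b^C\le b$. When $P(y)>0$, define its *threshold* $\lambda$ by
$$P(y)=(s\lambda-c)N.$$
The threshold is the fare per unit of driving time that just matches a driver's equilibrium earnings. The next lemma restates the first-order condition of the program above; compare Corollary 2 of Courcoubetis and Dimakis (2020).

**Lemma 1.** *Let $0\le y\le b$ have $P(y)>0$ and threshold $\lambda$.*

1. *The vector $y$ is an equilibrium for $b^C$ if and only if it maximizes $F-\lambda C$ over $[0,b^C]$.*
2. *If $y$ is implementable, it is an equilibrium for $b^C=y$. Moreover, $C(y)\le N$ and $F(y)\le\lambda N$, with $F(y)=\lambda N$ when $c=0$.*
3. *If $y$ maximizes $F-\lambda' C$ over $[0,y]$ for some $\lambda'\ge\lambda$, it is implementable. In particular, scaling an implementable vector by a factor in $[0,1]$ keeps it implementable.*

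See Appendix A for the proof.

### 3.2 Problem Formulation

A *plan* for fleet size $M$ is a pair $(y,z)$ of CV and AV service vectors such that $y$ is implementable, $y+z\le b$, and $C(z)\le M$. By Lemma 1, the value of the bi-level problem $\mathcal{OPT}$ of Gao et al. is
$$V(M)=\sup\{RF(y)+F(z)-cC(z):(y,z)\text{ is a plan for }M\}.$$

### 3.3 Roads and Tours

All our examples are *roads*: the regions lie on a line and travel times add along it. The *length* of a segment between neighboring regions is its round-trip time. Its *share* is the fraction of that time spent going east. A circulation crosses each segment equally often in both directions, so
$$C(y)=\sum_{\text{segments}}\text{length}\times\max\{\text{eastbound load},\text{westbound load}\}.\tag{1}$$

A *tour* drives over a stretch of road and back, carrying specified trips. Its *efficiency* is its fare divided by its length. Its *mass* is its length times the rate at which it is run.

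Suppose an implementable $y$ is split into tours whose masses add up to $C(y)$. Then **every tour used has efficiency at least the threshold of $y$**, since otherwise deleting it would increase $F-\lambda C$. Wherever we use this rule, the splitting is obtained from (1) by pairing opposite trips that share a segment as far as possible.

In our examples each origin has only one destination. They therefore remain valid if the platform may screen customers by destination.

## 4. Marginal Value of AVs

### 4.1 The Possible Patterns

Measure the symmetry of a network by
$$\beta=\min_{i\ne j}\frac{t_{ij}}{t_{ij}+t_{ji}}\in(0,1/2].$$
Travel times are symmetric exactly when $\beta=1/2$. An additional AV can at best carry customers all the time. If demand remains, it can at least serve a trip and return empty.

**Proposition 1.** *For $M<M'$,*
$$0\le V(M')-V(M)\le(1-c)(M'-M).$$
*If $M'\le K$ and demand is abundant, meaning $F(b)\ge N+K$, then also $V(M')-V(M)\ge(\beta-c)(M'-M)$.*

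The proof is in Appendix A. The next theorem shows that successive marginal values need not be related in any other way.

**Theorem 1 (Every pattern occurs).** *Fix $R\in(0,1)$, $\beta\in(0,1/2]$, $0\le c\le s\beta^2/(1-\beta)$, and $\varepsilon>0$. Let $\sigma_1,\dots,\sigma_K$ be any numbers in $[\beta-c+\varepsilon,\,1-c]$. There is a road with symmetry $\beta$, at most $3K+3$ regions, $N=O(K)$ CVs, and $F(b)\ge N+K$, on which*
$$V(k)-V(k-1)=\sigma_k\qquad(k=1,\dots,K).$$
*The constant in $O(K)$ depends only on $R,\beta,c,\varepsilon$.*

For symmetric roads the cost condition is $c\le s/2$: a driver's pay for a trip covers the round trip. The parameters in the numerical section of Gao et al. satisfy it. For $c=0$, taking $\beta$ small gives every finite sequence in $(0,1]$.

The construction, given in Appendix B, uses a short return trip that we call a *key*. Keys make a long trip acceptable to drivers. They also let AVs run a fully loaded shuttle. To release keys to AVs, the platform must move drivers to slightly less attractive work elsewhere. Drivers accept that work only if the earnings of the whole CV fleet fall, and this acts as a fixed cost in lost commission. We set these fixed costs one at a time.

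### 4.2 The Number of Rises

If each rise in the marginal value came from the queue in one region, there would be about $L$ rises at most. In fact, each *set* of keys can cause its own rise.

**Theorem 2 (Number of rises).**

1. *In every $L$-region network, $V$ is continuous and piecewise linear with at most $2^{O(L)}$ pieces.*
2. *Let $R\in(0,1)$, $0\le c<s/2$, and $n\ge1$. There is a symmetric road with $2n+2$ regions such that, for every $j=0,\dots,2^n-2$, the slope of $V$ is $1/2-c$ on $(j,j+R)$ and $1-c$ on $(j+R,j+1)$.*

Appendix C contains the proof.

## 5. Distance from Concavity

Let $\widehat V$ be the least concave function above $V$. Thus $\widehat V(M)$ is the supremum of $(1-\theta)V(M_1)+\theta V(M_2)$ over all representations $M=(1-\theta)M_1+\theta M_2$ with $\theta\in[0,1]$. We begin with a network that will turn out to be the worst case.

**Example 1.** Let $c=0$ and $r=\sqrt R$, and choose $h\in(1,1/r)$. A road has regions $0,1,2$. Its two segments have lengths $h$ and $hr$, and eastbound times $1-hr$ and $(h-1)r$. The long trip $0\to2$ has demand $1/s$, and the key $2\to1$ has demand $1$. Let $N=h/(1-r)$. There are three tours:

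| Tour | Fare | Length |
|---|---|---|
| Key alone | $r$ | $hr$ |
| Long trip and key | $1$ | $h(1+r)$ |
| Long trip alone | $1-r$ | $h(1+r)$ |

Serving both trips at rate $1$ has threshold $(1-r)/h$. At this threshold the first two tours each contribute $r^2$ to $F-\lambda C$ per key, and the third contributes a negative amount. This vector is therefore implementable, and $V(0)\ge R$.

With $hr$ AVs, the platform can give all keys to AVs and all long trips to CVs. The long trips keep exactly $N$ drivers moving and are implementable. Hence $V(hr)\ge r+R/(1+r)$. Taking $\theta=r/(1+r)$ and $M=\theta hr=hR/(1+r)$ gives
$$\widehat V(M)\ge\frac{R(2+3r)}{(1+r)^2}.$$

Now consider any plan for $M$.

- Suppose CVs run the long trip alone. Their threshold is at most its efficiency, so $F(y)\le1/(1+r)$. AVs earn at most $M/h=R/(1+r)$.
- Otherwise $F(y)\le1-z_{\rm key}$, so profit is at most $R+F(z)-Rz_{\rm key}$. After deducting $R$ per key, no tour earns more than $(1-r)/h$ per unit mass. Profit is at most $R+(1-r)M/h$.

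In both cases profit is at most $2R/(1+r)$. Thus $V(M)/\widehat V(M)\le(2+2r)/(2+3r)$.

No network does worse, whatever its size and destination probabilities.

**Theorem 3 (Sharp distance from concavity).** *If $c=0$, then in every network and for every $M$,*
$$V(M)\ge\left(1-\frac{\sqrt R}{2+3\sqrt R}\right)\widehat V(M).$$
*For every $R\in(0,1)$, Example 1 attains equality.*

At a $25\%$ commission, the worst shortfall is exactly $1/7$. For small $R$ it is of order $\sqrt R$, although commission is only a fraction $R$ of CV fares.

The proof, in Appendix D, weighs two effects. Taking a small fraction of fares away from drivers can destroy a fraction as large as its square root, because they abandon complementary trips. But this happens only when the removed trips need substantial driving time. The AVs that would serve them could then earn a comparable amount by taking over a proportional slice of all CV work.

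Positive driving costs leave a uniform bound.

**Proposition 2.** *For every $c\in[0,1)$, every network satisfies $V\ge\frac45\widehat V$. No larger constant holds for all commission rates.*

The inequality is proved in Appendix E. Its sharpness follows from Example 1 as $R\to1$.

## 6. Extension to Endogenous Supply of AVs

Suppose each AV has amortized purchase cost $I\ge0$, so net profit is $U(M)=V(M)-IM$. *Incremental procurement* starts from zero and stops at the first fleet size $M_0$ where the right derivative of $V$ is at most $I$. This point exists because $V$ is bounded and has finitely many pieces.

By Theorem 2, $U$ can have exponentially many local maxima. The first one nevertheless has a guarantee.

**Proposition 3.** *In every network, $U(M_0)\ge\frac12\max_M U(M)$. For every $R\in(0,1)$, the factor $1/2$ is best possible, even on a two-region road with $c=0$.*

The proof is in Appendix E. Its tight instance adapts Example 1 of Gao et al. (2024).

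## 7. Conclusions

Under the conditions of Theorem 1, the returns on the AVs already deployed place no further restriction on the return on the next one. Profit nevertheless stays within $20\%$ of its concave envelope, and incremental procurement secures half of the optimal net profit.

We have not determined the sharp distance from concavity for a fixed $R$ and $c>0$, or the possible marginal values when $c$ exceeds the bound in Theorem 1. Endogenous driver participation is also outside our analysis.

## Appendix A: Proofs of Lemma 1 and Proposition 1

**Lemma 1.** In the variables $x$, the equilibrium program maximizes the smooth concave function $N\log(sF-cm)-m$ over a polyhedron. At rates with $m(x)=C(y)$, its gradient is the linear function $(sN/P(y))(F-\lambda m)$. This proves part 1.

A maximizer over $[0,b^C]$ also maximizes over $[0,y]$. Comparing it with $0$ gives $F(y)\ge\lambda C(y)$. Hence
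$$(s\lambda-c)N=P(y)\ge(s-c/\lambda)F(y),$$
with equality if $c=0$. Part 2 follows.

For part 3, every $y'\in[0,y]$ satisfies
$$F(y)-F(y')\ge\max\{0,\lambda'(C(y)-C(y'))\}\ge\lambda(C(y)-C(y')).$$
Scaling $y$ down lowers its threshold and, by homogeneity, preserves the maximizing property. ∎

**Proposition 1.** Monotonicity is immediate. Scaling the AV vector of a plan for $M'$ by $M/M'$ gives a plan for $M$ and loses at most $(1-c)(M'-M)$.

For the lower bound, take a plan for $M$ and let $d=b-y-z$. Then $C(d)\ge F(d)\ge K-M\ge M'-M$. Returning empty after every trip shows that $F(d)\ge\beta C(d)$. Add the fraction $(M'-M)/C(d)$ of $d$ to $z$. By subadditivity of $C$, this gives a plan for $M'$ and gains at least $(\beta-c)(M'-M)$. ∎

## Appendix B: Proof of Theorem 1

### B.1 The Road

The road consists of a lock and $K$ corridors, separated by symmetric segments that no trip crosses. By (1), $F$ and $C$ add over these blocks.

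Choose $X\ge\max\{1/(R\beta),1/\varepsilon\}$ and put
$$e=\beta+\frac{1-\beta}{X},\qquad \lambda_0=\min\left\{e,\frac{\beta X}{X-1}\right\}.$$
If $\beta<1/2$, take $X$ large enough that $e\le1/2$. Note that $ReX\ge1$, $e-c\le\min_k\sigma_k$, and $\lambda_0-\beta\ge\beta/X$.

The *lock* has regions $0,1,2$ and segments of lengths $X-1$ and $1$, both with share $\beta$. The long trip $0\to2$ and the key $2\to1$ each have demand $d$, chosen below. The short trip $1\to2$ has demand $(N+K)/\beta$, so demand is abundant. The tours are:

| Tour | Length | Efficiency |
|---|---|---|
| Long trip and key | $X$ | $e$ |
| Short trip and key | $1$ | $1$ |
| Key alone | $1$ | $1-\beta$ |
| Long trip alone | $X$ | $\beta$ |
| Short trip alone | $1$ | $\beta$ |

In terms of $F-\lambda C$, the first tour is at least as good as both the key alone and doing nothing exactly when $\lambda\le\lambda_0$. It always beats the long trip alone. This gives two facts.

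- **(a)** If only long trips and keys are revealed, at equal rates, serving all of them maximizes $F-\lambda C$ for every $\lambda\le\lambda_0$.
- **(b)** At a threshold above $\lambda_0$, CVs serve no long trips.

*Corridor $k$* has an efficiency $\lambda_k\in(\beta,\lambda_0]$ and a capacity $n_k$. If $\beta<1/2$, it is one segment of length $1$ and share $\lambda_k$, with eastbound demand $n_k$. If $\beta=1/2$, it has two symmetric segments of lengths $2-2\lambda_k$ and $2\lambda_k-1$. An eastbound trip covers both and a westbound trip covers the second, each with demand $n_k$.

In either case the corridor offers mass $n_k$ of a tour with efficiency $\lambda_k$. Any other tour in it has efficiency $\beta$. All shares lie in $[\beta,1/2]$, so the road has symmetry $\beta$.

### B.2 The Parameters

Write $\bar u=se-c$ and $u_k=s\lambda_k-c$. These are positive because $c\le s\beta$. Set
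$$N=\bar uXd/u_0,\qquad \Phi_0=eXd.$$
The cost assumption gives
$$eu_0-\beta\bar u=se(\lambda_0-\beta)-c(1-\beta)/X\ge s\beta(e-\beta)/X>0.$$
Hence $\Phi_0-\beta N$ and $\Phi_0-d$ are positive multiples of $d$. Take $d$ to be a multiple of $K$ large enough that
$$d\ge\frac{3K}{R\beta},\qquad \max\{\beta N,d\}\le\Phi_0-K/R.\tag{2}$$
The multiple depends only on $R,\beta,c,\varepsilon$.

Let $D_k=(1-c-\sigma_k)/R\in[0,1/R)$. We choose $\lambda_k\in[\lambda_{k-1}-2/(RN),\lambda_{k-1}]$ and $n_k>0$ successively so that
$$\lambda_kn_k=eX-D_k,\qquad u_kn_k+(u_{k-1}-u_k)N=\bar uX.\tag{3}$$
Since $N\ge Xd$, (2) keeps all these intervals above $\beta$. Eliminating $n_k$ shows that $\lambda_k$ must be a zero of
$$s(\lambda_{k-1}-\lambda)N-(s-c/e)D_k-c(1/\lambda-1/e)(eX-D_k).$$
On $(\beta,e]$, the two subtracted terms lie in $[0,s/R]$ and $[0,s]$, respectively. The expression is therefore nonpositive at the right endpoint of the interval and positive at the left endpoint. A zero exists.

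Summing (3) gives, for $k=0,\dots,K$,
$$\bar uX(d-k)+\sum_{j=1}^k u_jn_j=u_kN,\tag{4}$$
$$\Phi_k:=eX(d-k)+\sum_{j=1}^k\lambda_jn_j=\Phi_0-\sum_{j=1}^kD_j.$$
Put $v_k=R\Phi_k+(1-c)k=R\Phi_0+\sum_{j\le k}\sigma_j$. We show that $V(M)=v_M$ for every integer $M\in[0,K]$.

### B.3 Attaining the Value

Reveal long trips and keys at rate $d-M$, together with all demand in corridors $1,\dots,M$. By (4), serving all of it has threshold $\lambda_M$. This maximizes $F-\lambda_MC$ in the lock by (a), and in each revealed corridor $j$ because $\lambda_j\ge\lambda_M$. It is therefore implementable. AVs pair the remaining $M$ keys with short trips. The total profit is $v_M$.

### B.4 Optimality

Take any plan for $M$. If $y=0$ or its threshold satisfies $\lambda\le\beta$, then $F(y)\le\beta N$. If $\lambda>\lambda_0$, then by (b) every CV tour contains a key and has fare at most $1$, so $F(y)\le d$. In these cases (2) bounds profit by $R\Phi_0-K+M\le v_M$.

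Otherwise, let $k$ be the largest index with $\lambda_k\ge\lambda$. CVs use only corridors $j\le k$, with masses $m_j\le n_j$ and efficiencies $\lambda_j$. Every CV tour in the lock contains a key, has efficiency at least $e$, and has fare at most $eX$.

Let $F_0$ be the CV fares in the lock. Driver earnings there are at least $\bar uF_0/e$, and total earnings are at most $u_kN$. Using (4) and $eu_j/\bar u\le\lambda_j$,
$$F_0\le eX(d-k)+\sum_{j=1}^k\lambda_j(n_j-m_j).$$
Thus $F(y)\le\Phi_k$. If AVs serve keys at rate $\zeta$, we also have $F_0\le eX(d-\zeta)$. Together these give
$$F(y)\le\Phi_k-eX(\zeta-k)^+.$$

The list of tours gives $F(z)\le eC(z)+(1-e)\zeta$ and $\zeta\le M$. Since $ReX\ge1$, profit is at most
$$R\Phi_k+(e-c)M+(1-e)\min\{k,M\}.$$
If $k\ge M$, this is at most $v_M$ because $\Phi_k\le\Phi_M$. If $k<M$, it equals $v_k+(e-c)(M-k)\le v_M$. ∎

## Appendix C: Proof of Theorem 2

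### C.1 Upper Bound

Computing $C(y)$ is an $L\times L$ transportation problem with fixed costs $t_{i\alpha}$. We use the following standard fact. For fixed costs, there are $\binom{2L-2}{L-1}\le4^L$ spanning trees of $K_{L,L}$ such that, for all feasible marginals, some optimal solution is supported on one of them. These trees are the maximal simplices of a triangulation of the product of two simplices that refines the subdivision induced by the costs (De Loera et al. 2010, Section 6.2). We may therefore restrict each fleet's rates to one of these trees.

Suppose rates with support $\mathcal E$, contained in such a tree, realize an implementable $y\ne0$ with mass $C(y)$ and threshold $\lambda$. They maximize $F-\lambda m$ over balanced rates whose service vector is at most $y$. An optimal dual solution of this linear program is tight on $\mathcal E$, and dual feasibility does not depend on $y$.

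By complementary slackness, every balanced $x$ supported in $\mathcal E$ solves the same program with its own service vector as the bound. By Lemma 1(3), that vector is implementable whenever it is at most $b$ and $0<sF-cm(x)\le(s\lambda-c)N$.

Let $\lambda_{\mathcal E}\le1$ be the supremum of the thresholds arising with support $\mathcal E$. For each such $\mathcal E$ and each AV tree, maximize profit over balanced rates with these supports, subject to
$$y+z\le b,\qquad m(x^A)\le M,\qquad 0\le sF(y)-cm(x^C)\le(s\lambda_{\mathcal E}-c)N.$$
Include also the programs with $x^C=0$. Every plan is represented in one of these linear programs.

Conversely, points at which both earnings inequalities are strict give plans with at least the same profit. Such points are dense in the feasible set, because halving the original CV rates and setting $x^A=0$ gives one. Hence $V$ is the maximum of the values of these programs.

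There are $2^{O(L)}$ programs, each with $O(L)$ variables and constraints. Each value function is therefore continuous and piecewise linear in $M$, with $2^{O(L)}$ pieces. The graph of their maximum lies on $2^{O(L)}$ lines and can bend only where two of them cross. ∎

### C.2 Lower Bound

Let $\Lambda=2^n-1$ and $X=N=\Lambda/R$. Take a symmetric road of total length $X$ with $n$ non-adjacent interior segments of lengths $1,2,\dots,2^{n-1}$. Each of these segments has an eastbound short trip and a westbound key. A long eastbound trip covers the whole road. Every trip has demand $1$. We claim that, for $0\le M\le\Lambda$,
$$V(M)=\max_{k\in\{0,\dots,\Lambda\}}\left\{\frac R2(X+\Lambda-k)+\left(\frac12-c\right)M+\frac12\min\{M,k\}\right\}.\tag{5}$$
On $[j,j+1]$, the maximizer is $k=j$ until $M=j+R$, and $k=j+1$ afterwards. So (5) proves the theorem.

To attain the $k$th term, choose a set $S$ of the $n$ segments with total length $k$. Give CVs the long trip and the keys outside $S$. This vector has $C(y)=N$ and threshold $\lambda=(X+\Lambda-k)/(2X)\ge1/2$. By (1), $F-\lambda C$ is nonpositive on $[0,y]$ and zero at $y$, so $y$ is implementable. AVs shuttle on $S$ with mass $\min\{M,k\}$. Any remaining AVs serve short trips outside $S$ and return empty.

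For the reverse inequality, take any plan. Let $Z/2$ be the AV fares from keys, so $Z\le\Lambda$. Fares in either direction are at most half the moving mass. AV profit is therefore at most $(1/2-c)M+\min\{M,Z\}/2$. It suffices to find an integer $k\in[0,\Lambda]$ with
$$2F(y)\le X+\Lambda-k-(Z-k)^+/R.\tag{6}$$
If $y=0$ or $\lambda\le1/2$, take $k=\Lambda$.

Otherwise, let $y_0$ be the CV rate on the long trip. Let $S$ contain those of the $n$ segments whose CV key rate is less than $y_0$, and let $k$ be their total length. Then $Z\le k+(1-y_0)\Lambda$.

If $y_0>0$, reduce the long trip and every key outside $S$ by a small $\delta$. This saves mass $\delta X$ and loses fares $\delta(X+\Lambda-k)/2$. Hence $2F(y)\le2\lambda N\le X+\Lambda-k$. If $y_0=0$, then $k=0$, and the same bound follows from $2F(y)\le C(y)+\Lambda$. This proves (6) when $Z\le k$.

Now suppose $Z>k$. Since $\lambda>1/2$, CVs serve a short trip only where their eastbound load is at most their key rate. Thus no CV load exceeds $1$, and $C(y)\le X-(X-\Lambda)(1-y_0)$. Using $1-y_0\ge(Z-k)/\Lambda$,
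$$2F(y)\le C(y)+\Lambda-Z\le X+\Lambda-k-(Z-k)X/\Lambda.$$
This is (6). ∎

## Appendix D: Proof of Theorem 3

Let $c=0$, $r=\sqrt R$, and $\gamma=r/(2(1+r))$. We must prove $\widehat V\le(1+\gamma)V$.

### D.1 Removing Demand from CVs

**Lemma 2.** *Let $y\ne0$ be implementable, $0\le d\le y$, and $\theta\in(0,1)$. Let $y'$ be an equilibrium for revealed demand $y-\theta d$. Put*
$$\psi=1-\frac{F(y')}{F(y)},\qquad k=\frac{F(d)}{F(y)},\qquad \mu=\frac{C(d)}N.$$
*Then*
$$\psi^2\le\theta k,\qquad \psi(\psi-\theta k)\le(1-\psi)\theta\mu,\qquad C(y)/N\le1-k+\mu.$$

*Proof.* By Lemma 1, every $w\in[0,y]$ satisfies
$$\frac{C(y)-C(w)}N\le1-\frac{F(w)}{F(y)}.$$
Taking $w=d$ gives the third inequality. Put $\delta=(C(y)-C(y'))/N$. Taking $w=y'$ gives $\delta\le\psi$. Taking $w=y'+\theta d$ and using subadditivity gives $\delta\le\psi-\theta k+\theta\mu$.

The threshold of $y'$ is $(1-\psi)F(y)/N$. At that threshold $y'$ is at least as good as $y-\theta d$, and $C(y-\theta d)\le C(y)$. Therefore $\psi-\theta k\le(1-\psi)\delta$. The two bounds on $\delta$ give the first two inequalities. ∎

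The next lemma starts from CV service $y$ and AV service $z_0$, and tries to add AV service $\theta z$. The quantity $\ell$ is the amount by which optimal profit falls short of the sum of their separate profits.

**Lemma 3.** *Let $y$ be implementable, $z_0,z\ge0$, and $\theta\in(0,1)$. Suppose*
$$z_0+(1-\theta)y+\theta(y\vee z)\le b,\qquad C(z_0)+\theta C(z)\le M.$$
*Put $a=RF(y)$, $W=V(M)-F(z_0)$, and $\ell=a+\theta F(z)-W$. Then*
$$(1-\theta)\ell\le\gamma W.\tag{7}$$
*If $\ell>0$, then $a>0$ and*
$$W\ge a-\theta\ell+\frac{\ell^2}{Ra}.\tag{8}$$

*Proof.* Since $W\ge0$, we may assume $\ell>0$. Put $d=y\wedge z$. The first hypothesis says $(z_0+\theta z)+(y-\theta d)\le b$. The plan $((1-\theta)y,z_0+\theta z)$ shows that $\ell\le\theta a$. Hence $a>0$ and $\varphi:=\ell/a\in(0,\theta]$.

Use the notation of Lemma 2, and put $G=(W-a)/F(y)$ and $\nu=\theta C(d)/C(y)\le\theta$. We have three bounds:

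- The plan $(y',z_0+\theta z)$ gives $\varphi\le\psi$.
- The plan $((1-\nu)y,z_0+\nu y)$ gives $G\ge s\nu$.
- The definition of $\ell$ gives $G\ge\theta k-R\varphi$.

Inequality (8) is equivalent to $G\ge\varphi(\varphi-R\theta)$. Let $\eta=\varphi-\theta k$. If $\eta\le s\varphi(1-\varphi)$, the third bound gives $G\ge s\varphi^2\ge\varphi(\varphi-R\theta)$.

Otherwise $\eta>s\varphi(1-\varphi)>0$. Since $\varphi\le\psi$, Lemma 2 gives $\theta\mu\ge\varphi\eta/(1-\varphi)$. Its third inequality then gives
$$\nu\ge\theta\,\frac{\theta\mu}{\theta-\theta k+\theta\mu}\ge\frac{\theta\varphi\eta}{(1-\varphi)(\theta-\varphi)+\eta}\ge\frac{s\theta\varphi^2}{\theta-R\varphi}.$$
Now (8) follows from $G\ge s\nu$ and the identity
$$s^2\theta\varphi-(\varphi-R\theta)(\theta-R\varphi)=R(\theta-\varphi)^2.$$

Finally, (8) yields
$$\frac{W-(1-\theta)\ell/\gamma}{a}\ge1+\frac{\varphi^2}R-\theta\varphi-\frac{(1-\theta)\varphi}\gamma.$$
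The right side increases with $\theta$. At $\theta=\varphi$ it equals $(1-\varphi/(2\gamma))^2\ge0$. This proves (7). ∎

### D.2 Comparing Two Fleet Sizes

Let $M=(1-\theta)M_1+\theta M_2$, with $M_1<M_2$ and $0<\theta<1$. Take arbitrary plans $(y_i,z_i)$ for $M_i$. Write $V=V(M)$, $a_i=RF(y_i)$, $f_i=F(z_i)$, and $f_{12}=F(z_1\wedge z_2)$. Define
$$B=V-(1-\theta)f_1-\theta f_2\ge0,\qquad \ell_i=a_i-B.$$
The weighted average of the two profits exceeds $V$ by
$$\Delta=(1-\theta)\ell_1+\theta\ell_2.$$
Suppose, for a contradiction, that $\Delta>\gamma V$.

**Step 1: The two AV vectors must overlap.** Let $\rho=1-M_1/M_2$. Apply (7) with $y=y_1$, $z_0=z_1$, and $z=\rho(z_2-z_1)^+$. The hypotheses hold because $z_1+y_1\le b$, $z_1+z\le b$, and $M_1+\theta\rho M_2=M$. We obtain
$$(1-\theta)\big[a_1+f_1-V+\theta\rho(f_2-f_{12})\big]\le\gamma(V-f_1).$$
The plan $(y_2,(M/M_2)z_2)$ gives $a_2+f_2-V\le(1-\theta)\rho f_2$. Multiplying this by $\theta$ and adding,
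$$\Delta\le\gamma(V-f_1)+\theta(1-\theta)f_{12}.$$
Hence $\theta(1-\theta)f_{12}>\gamma f_1$. In particular, $\theta(1-\theta)>\gamma$. Put
$$g=\theta/\gamma,\qquad v=g-\frac1{1-\theta}>0,\qquad E=(1-\theta)(f_1-f_{12}).$$
Since $v/g=1-\gamma/(\theta(1-\theta))$, the overlap inequality becomes
$$(1-\theta)f_1>(g/v)E.\tag{9}$$

**Step 2: Bounds on $\ell_2$.** Apply Lemma 3 with $y=y_1$, $z_0=(1-\theta)z_1$, and $z=z_2$. Here $W=V-(1-\theta)f_1$ and $\ell=\ell_1$. The assumption $\Delta>\gamma V$ reads
$$g\ell_2>(1-\theta)f_1+\big[W-(1-\theta)\ell_1/\gamma\big].\tag{10}$$
The bracket is nonnegative by (7). Thus $\ell_2>0$, and so $a_2>0$.

The plan $(y_2,(1-\theta)(z_1\wedge z_2)+\theta z_2)$ gives $\ell_2\le E$.

Next, let $d=y_2\wedge(z_1-z_2)^+$. The platform can give AVs $(1-\theta)z_1+\theta z_2$ and reveal $y_2-(1-\theta)d$ to CVs, because the sum is at most
$$z_2+\theta y_2+(1-\theta)\big(y_2\vee(z_1-z_2)^+\big)\le b.$$
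The first inequality of Lemma 2, with $1-\theta$ in place of $\theta$, gives $(\ell_2/a_2)^2\le E/F(y_2)$. We have shown
$$0<\ell_2\le E,\qquad \ell_2^2\le Ra_2E.\tag{11}$$
Combining (9), (10), and $\ell_2\le E$ also gives $v>1$.

**Step 3: The case $\ell_1\le\ell_2$.** We have $v/g\le1-4\gamma=(1-r)/(1+r)\le(1+r)^{-2}$. By monotonicity of $V$, (9), and (11),
$$V\ge a_1+f_1\ge a_2-(\ell_2-\ell_1)+\frac{(1+r)^2\ell_2^2}{Ra_2}\ge\frac{\ell_2}\gamma-(\ell_2-\ell_1).$$
The last step is the arithmetic-geometric mean inequality. Since $\Delta=\ell_2-(1-\theta)(\ell_2-\ell_1)$ and $1-\theta>\gamma$, this gives $V\ge\Delta/\gamma$, a contradiction.

**Step 4: The case $\ell_1>\ell_2$.** Now $\ell_1>0$ and $a_1>a_2$. By (8) and completing the square in $\ell_1$, the bracket in (10) is at least $\kappa a_1$, where
$$\kappa=1-\frac R4\left(\theta+\frac{1-\theta}\gamma\right)^2=\frac{R(2-\theta)(g-\theta)(g-2-\theta)}{4\theta}.$$
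The factorization uses $r=2\theta/(g-2\theta)$. Since $(1-\theta)g>1$, we have $(2-\theta)(g-\theta)\ge g$. Also $g-2-\theta=v-1+\theta^2/(1-\theta)$. Therefore
$$\kappa\ge\frac{Rg(v-1+\theta^2)}{4\theta}>0.$$

Substitute this, (9), and $Ra_1>Ra_2\ge\ell_2^2/E$ into (10). With $\omega=E/\ell_2\ge1$, we get
$$1>\frac\omega v+\frac{v-1+\theta^2}{4\theta\omega},\qquad\text{that is,}\qquad\frac{4\theta\omega(v-\omega)}v>v-1+\theta^2.$$

If $v\ge2$, the left side of the last inequality is at most $\theta v\le v-1+\theta^2$. If $1<v<2$, then $\omega(v-\omega)\le v-1$ and $v\ge2\sqrt{v-1}$. The left side is then at most $2\theta\sqrt{v-1}\le v-1+\theta^2$. Both cases are contradictions.

Hence $\Delta\le\gamma V$. Taking suprema over the two plans and the two fleet sizes proves the bound. Example 1 gives equality. ∎

## Appendix E: Proofs of Propositions 2 and 3

Write $f(z)=F(z)-cC(z)$, which is concave and positively homogeneous. Let $(y_2,z_2)$ be a plan for $M_2>M_1$, and let $M=(1-\theta)M_1+\theta M_2$. For every plan $(y_1,z_1)$ for $M_1$, Lemma 1 shows that $((1-\theta)y_1,(1-\theta)z_1+\theta z_2)$ is a plan for $M$. Thus
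$$V(M)\ge(1-\theta)V(M_1)+\theta f(z_2).\tag{12}$$

**Proposition 2.** We also have $V(M)\ge RF(y_2)+\theta f(z_2)$ and $V(M)\ge V(M_1)$. Multiply (12) and these two inequalities by $1-\theta$, $\theta$, and $\theta(1-\theta)$, respectively, and add:
$$(1+\theta(1-\theta))V(M)\ge(1-\theta)V(M_1)+\theta\big(RF(y_2)+f(z_2)\big).$$
Since $\theta(1-\theta)\le1/4$, taking suprema proves the claim. ∎

**Proposition 3.** The function $U$ increases on $[0,M_0]$, so $U(M_0)\ge V(0)$. Take a plan $(y_2,z_2)$ for any $M_2>M_0$. Apply (12) with $M_1=M_0$ and let $\theta\downarrow0$. The right derivative of $U$ at $M_0$ is nonpositive, so
$$f(z_2)-IM_2\le U(M_0).$$
Also $RF(y_2)\le V(0)\le U(M_0)$. Adding and taking the supremum gives $U(M_2)\le2U(M_0)$.

For tightness, let $c=0$ and $0<\varepsilon<R$. Take one segment of length $1$ and share $s$, with $N=(1-\varepsilon)/s>1$. Westbound demand is $1$ and eastbound demand is $N+1$. Serving both directions at rate $1$ is implementable, so $V(0)\ge R$.

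If CVs serve more eastbound than westbound trips, their threshold is at most $s$, and profit is at most $R(1-\varepsilon)+M$. Otherwise $F(y)\le1-z_{\rm west}$ and $F(z)\le sM+Rz_{\rm west}$, so profit is at most $R+sM$. Hence $V(M)\le R+sM$ for $M\le\varepsilon$. At price $I=s$, incremental procurement stops at zero and earns $R$.

With $M=1$, AVs can serve both directions at rate $1$ while CVs serve eastbound trips at rate $N$. This gives $U(1)\ge R(2-\varepsilon)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
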